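\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\widetilde S}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{A Smooth Markov Mechanism for Private Continual Observation\\
with Optimal Error and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
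\maketitle

\begin{abstract}
Continual counting asks for differentially private estimates of all prefix sums of a stream of $T$ bits.
The smooth binary mechanism of Andersson and Pagh does this in linear total time and logarithmic space, with identically distributed errors, but its variance is about five times that of the best factorization mechanisms.
Later mechanisms reach the optimal leading constant at a higher cost in time and space.
The smallest normalized error proved so far, regardless of cost, is $\frac1\pi\ln T+0.846$, against a lower bound of $\frac1\pi\ln T+0.7018\ldots-o(1)$.
We present a mechanism in which
1) the error comes within any fixed additive constant of this lower bound,
2) each output takes constant worst-case time,
3) the space is $O(\log T\log\log T)$, and
4) the errors are identically distributed.
We also show that the space cannot be improved by any linear streaming mechanism: coming within an additive constant of the optimal error takes $\frac{1}{2\pi^2}\ln T\ln\ln T\pm O(\ln T)$ stored numbers.
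This answers a question of Dvijotham et al.
With only $\frac12\ln T$ stored numbers, the variance of our mechanism is asymptotically within $0.13\%$ of optimal.
\end{abstract}

\section{Introduction}

Statistics about people are seldom published just once.
Case counts, usage figures and model updates are released again and again as data arrives, and a single person's record influences every later release.
\emph{Differential privacy under continual observation} \citep{dnpr,css} protects the record against an observer who sees all of them.

The basic task in this model is \emph{continual counting}.
Bits $x_1,\dots,x_T$ arrive one by one, and after the $t$-th bit we must estimate $x_1+\dots+x_t$ while hiding the value of every individual bit.
The vector version of the task underlies private learning with correlated noise \citep{denisov}.
There, each number that a counting mechanism stores or updates becomes a vector as large as the model.
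It is therefore natural to ask how little variance is possible, and how much time and space it takes to get there.

\subsection{Our contributions}

The smooth binary mechanism of \citet{ap23} satisfies $\rho$-zCDP with variance $\frac{1+o(1)}{8\rho}\log_2^2T$.
It uses $O(\log T)$ space and $O(T)$ total time, and its error has the same distribution at every step.
We introduce the \emph{smooth Markov mechanism}, which keeps the last two properties and has an essentially optimal trade-off between variance and space.

We call $\max_t\sqrt{2\rho\var[\M(t)]}$ the \emph{normalized error} of a mechanism $\M$, where $\M(t)$ is the output at time $t$.
Space is measured in real-valued \emph{registers} (Definition~\ref{def:linear}).
With $\gamma_{\mathrm E}$ denoting Euler's constant, put
\[
 \beta(T)=\frac{\ln T+\gamma_{\mathrm E}+\ln(16/\pi)}{\pi}=\frac{\ln T}{\pi}+0.70189\ldots
\]
Every factorization mechanism has normalized error at least $\beta(T)-o(1)$ \citep{mnt,hku}.

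\begin{theorem}[Smooth Markov Mechanism]\label{thm:upper}
For every $\eta>0$ there is a $T_0$ such that the following holds for all $T\ge T_0$, $\rho>0$ and integers $d\ge\frac12\ln T$.
There is a $\rho$-zCDP linear counting mechanism $\M$ with at most $d$ registers that satisfies
\[
 \var[\M(t)]\le\Bigl(1+25\,e^{-2\pi^2d/\ln T}\Bigr)\frac{(\beta(T)+\eta)^2}{2\rho},
\]
and whose error is identically distributed for all $1\le t\le T$.
It uses $d+O(1)$ words of memory, $O(d)$ time for initialization, and $O_\eta(1)$ worst-case time per output.
\end{theorem}

The exponent $2\pi^2d/\ln T$ is the right one, even if time is unlimited and only the average variance counts.

\begin{theorem}[Space Lower Bound]\label{thm:lower}
There is a $T_0$ such that for all $T\ge T_0$, $\rho>0$ and $d\ge1$, every $\rho$-zCDP linear counting mechanism $\M$ with $d$ registers satisfies
\[
 \frac1T\sum_{t=1}^T\var[\M(t)]\ge\Bigl(1+\frac1{50}\,e^{-2\pi^2d/\ln T}\Bigr)\frac{(\ln T/\pi)^2}{2\rho}.
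\]
\end{theorem}

Let $A$ be the $T\times T$ lower-triangular matrix of ones, and let $\gamma_2$ and $\gamma_{\mathrm F}$ be the factorization norms that govern maximum and mean error (Section~\ref{sec:fact}).

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Both $\gamma_2(A)$ and $\gamma_{\mathrm F}(A)$ equal $\beta(T)+o(1)$.
\item[(b)] Fix $c>0$ and let $c/\ln T\le\alpha\le1$.
The least number of registers with which a $\rho$-zCDP linear counting mechanism can have variance at most $(1+\alpha)\beta(T)^2/(2\rho)$ at every step is
\[
 \frac{1}{2\pi^2}\,\ln T\,\ln\frac1\alpha\ \pm\ O_c(\ln T).
\]
The upper bound holds with $O_c(1)$ worst-case time per output.
\end{enumerate}
\end{corollary}

Taking $\alpha=\Theta(1/\ln T)$ shows that an additive constant above the optimal error costs $\frac{1+o(1)}{2\pi^2}\ln T\ln\ln T$ registers.
The two theorems also show that the optimal leading constant is attainable if and only if $d/\ln T\to\infty$.
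Table~\ref{tab:summary} places the results among earlier ones.

\begin{table}[t]
\centering\small
\caption{Guarantees of $\rho$-zCDP counting mechanisms for large $T$. The two square root rows assume multiplication by FFT. For reference, $1/\pi=0.318\ldots$}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Mechanism & Normalized error & Time for $T$ outputs & Space\\
\midrule
Smooth binary & $0.722\ln T$ & $O(T)$ & $O(\log T)$\\
Square root & $\frac1\pi\ln T+1.067$ & $O(T\log T)$ & $O(T)$\\
Buffered Toeplitz & $\frac1\pi\ln T+1.067$ & $O(T\log^2T)$ & $O(\log^2T)$\\
Recursive buffered Toeplitz & $\frac{1+o(1)}\pi\ln T$ & $T\cdot\widetilde O(\log T)$ & $\widetilde O(\log T)$\\
Normalized square root & $\frac1\pi\ln T+0.846$ & $O(T\log T)$ & $O(T)$\\
\midrule
\textbf{Our mechanism} & $\frac{1.0007}\pi\ln T$ & $O(T)$ & $\frac12\ln T+O(1)$\\
\textbf{Our mechanism} & $\frac1\pi\ln T+0.702$ & $O(T)$ & $O(\log T\log\log T)$\\
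\bottomrule
\end{tabular}
\end{table}

\paragraph{Sketch of technical ideas.}
If only average variance and average squared sensitivity mattered, the best noise covariance would be $(AA^\top)^{1/2}$.
Away from the ends of the stream, its variance at step $t$ turns out to be $\beta+\phi_t$ and its squared sensitivity $\beta-\phi_t$, with the \emph{same} offset $\phi_t$.
Rescaling the noise slowly over time removes both offsets at once.
We avoid the ends by using the middle of a slightly longer time line.

This covariance is an integral of covariances of Markov processes, one for each time scale, and a Markov process needs a single register.
We keep about $d$ of them.
The error of this discretization oscillates and has size about $e^{-\pi^2d/\ln T}$, and only its square affects the leading term of the variance.
Finally, a slow process need not be refreshed at every step, since a little independent noise covers for its stale values.

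For the lower bound, the covariance between past and future noise has rank at most $d$.
We show that near-optimality forces it to be close to an explicit matrix, and we exhibit more than $d$ directions in which that matrix is large.

\paragraph{Limitations.}
The results are asymptotic.
We have not optimized $T_0$ or the dependence of the running time on $\eta$, both of which are large, and we report no experiments.
The algorithm assumes exact real arithmetic.
Optimality of the error refers to factorization mechanisms.
Optimality of the space refers to linear mechanisms, which excludes, for example, regenerating old noise from a pseudorandom seed.

\subsection{Related work}

The binary mechanism is due to \citet{dnpr} and \citet{css}.
Like all mechanisms in Table~\ref{tab:summary}, it is a factorization mechanism \citep{li}.
\citet{ap23} reduced its variance by a factor of about four by balancing sensitivity against noise.
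\citet{ps26} obtain the same leading constant from the original tree, with constant worst-case time per output.
Recent lower bounds for arbitrary mechanisms \citep{bdl,hl} settle the order of growth of the error, which leaves the constants and the computational cost.

The square root factorization \citep{fhu,huu} has the optimal leading constant $1/\pi$.
\citet{hku} showed that its additive constant is $1.066\ldots$ and that the group algebra factorization of \citet{hu} has additive constant $0.981\ldots$
By normalizing the columns of the square root they obtained $0.846$ for maximum error and $0.748$ for mean error, the best bounds we know of.
They also evaluated the lower bound of \citet{mnt} to be $\beta(T)-o(1)$.
Corollary~\ref{cor:main}(a) closes both gaps.
Our rescaling is in the spirit of their normalization, applied to a different covariance.

The closest work on efficiency is by \citet{dmpst}.
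Their buffered Toeplitz mechanism matches the square root up to $o(1)$ with $O(\log^2T)$ space and time per step.
Their recursive variant is optimal up to a factor $1+o(1)$ with $\widetilde O(\log T)$ space and amortized time.
They ask whether $\log^2T$ space can be improved, either with a Toeplitz factorization or with error $\gamma_2(A)+O(1)$.
Corollary~\ref{cor:main}(b) settles the second version.
\citet{ap25} give another space-saving method, binning, and our model of space is adapted from theirs.

Several of our tools are borrowed.
Rational approximation of the square root was brought to this problem by \citet{dmpst}, building on \citet{newman} and on the trapezoidal rule construction of \citet{gt}.
Sums of Markov processes are a classical model of $1/f$ noise \citep{ziel}.
Refreshing such components at different rates is the idea of the Voss--McCartney generator for pink noise (see \citealp{gardner}, for Voss's version).
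Testing $A$ against a Hilbert matrix goes back to \citet{kp}, and bounding the dimension of a state by the rank of a past--future block is standard in systems theory.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $\ell=\ln T$.
We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $e_i$ for the $i$-th unit vector.
Functions of a symmetric matrix are defined through its eigenvalues.

\paragraph{Model of computation.}
A word holds a real number or an $O(\log T)$-bit integer.
Arithmetic, bitwise operations on integers, elementary functions and drawing a standard Gaussian each take constant time.

\subsection{Continual observation of a bit stream}

Two streams in $\{0,1\}^T$ are \emph{neighboring} if they differ in one position.
The vector of prefix sums of $x$ is $Ax$.

\begin{definition}[Linear Counting Mechanism]\label{def:linear}
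A \emph{linear counting mechanism with $d$ registers} has a state in $\R^d$, which is initially a centered, possibly degenerate, Gaussian vector.
At step $t$ it applies a linear map to its state, the input $x_t$, and finitely many fresh standard Gaussians.
The result is the next state and the output $\M(t)$.
The maps are fixed in advance and may depend arbitrarily on $t$ and $T$.
We require $\mathbb E[\M(t)]=(Ax)_t$ for all $x$ and $t$.
\end{definition}

The output of such a mechanism is $Ax+Z$, where $Z$ is a centered Gaussian vector that does not depend on $x$.

\subsection{Differential privacy}

\begin{definition}[zCDP, \citealp{bs}]
A mechanism is \emph{$\rho$-zCDP} if, for every $\alpha>1$, its output distributions on any two neighboring inputs have $\alpha$-R\'enyi divergence at most $\rho\alpha$.
\end{definition}

\begin{lemma}[Gaussian Mechanism, \citealp{bs}]\label{lem:gauss}
For positive definite $\Sigma$, the $\alpha$-R\'enyi divergence between $\gauss(a,\Sigma)$ and $\gauss(0,\Sigma)$ is $\frac\alpha2a^\top\Sigma^{-1}a$.
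Moreover, $\rho$-zCDP is preserved by post-processing.
\end{lemma}

\subsection{Differentially private continual counting}\label{sec:fact}

\paragraph{Factorization mechanism.}
Suppose that $A=LR$ and that every column of $R$ has norm at most $\Delta$.
Let $z$ be a standard Gaussian vector.
By Lemma~\ref{lem:gauss}, releasing
\begin{equation}\label{eq:fact}
 L\Bigl(Rx+\frac{\Delta}{\sqrt{2\rho}}z\Bigr)=Ax+\frac{\Delta}{\sqrt{2\rho}}Lz
\end{equation}
is $\rho$-zCDP.
The algorithm only has to sample $Lz$, and $R$ appears only in the analysis.
The same guarantee extends to vector-valued streams \citep[Appendix~B]{ap23}.

The norm $\gamma_2(A)$ is the infimum, over all factorizations, of the largest row norm of $L$ times the largest column norm of $R$.
Replacing the largest row norm by $\norm L_F/\sqrt T$ defines $\gamma_{\mathrm F}(A)$.

\begin{lemma}[{\citealp{mnt}; \citealp[Lemma~2 and Corollary~1]{hku}}]\label{lem:known}
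We have $\gamma_2(A)\ge\gamma_{\mathrm F}(A)\ge\beta(T)-o(1)$.
\end{lemma}

\section{Our mechanism}\label{sec:upper}

We first study an ideal noise distribution on a time line of length $N$, and then make it efficient.

\subsection{Closer analysis of the square root covariance}

Let $A_N$ be the $N\times N$ counting matrix and let $D=A_N^{-1}$, so that $(Df)_i=f_i-f_{i-1}$ with $f_0=0$.
Put
\[
 S=(A_NA_N^\top)^{-1/2}=(D^\top D)^{1/2},\qquad \tS=(A_N^\top A_N)^{-1/2}.
\]
Reversing the order of the rows and columns turns $A_N$ into $A_N^\top$, and hence any function of $S$ into the same function of $\tS$.
Since $\norm{A_N}\le N$ and $\norm D\le2$, the eigenvalues of $S$ lie in $[1/N,2]$.
We will also use $(S^{-2})_{ii}=i$ and the identity
\begin{equation}\label{eq:swap}
 A_N^\top F(S)A_N=F(\tS)\,\tS^{-2},
\end{equation}
which follows from the singular value decomposition for any function $F$.

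For noise with covariance $S^{-1}$, the variance at step $i$ is $(S^{-1})_{ii}$.
The squared sensitivity to the $i$-th input is $(A_N^\top SA_N)_{ii}=(\tS^{-1})_{ii}$.
Our first observation, proved in Appendix~\ref{app:diag}, is that these two numbers deviate from $\beta(N)$ by opposite amounts.

\begin{proposition}\label{prop:diag}
Let $\phi_i=\frac1\pi\ln\tan\frac{\pi i}{2N+2}$.
As $N\to\infty$, uniformly for $i/N$ in any fixed compact subset of $(0,1)$,
\[
 (S^{-1})_{ii}=\beta(N)+\phi_i+o(1),\qquad (\tS^{-1})_{ii}=\beta(N)-\phi_i+o(1).
\]
\end{proposition}

Our second observation is that $S^{-1}$ splits into Markov processes.
For $y\in\R$ and $\lambda=e^{-y}$ define
\[
 k_y(s)=\frac1\pi\sech(y+\ln s)=\frac2\pi\,\frac{\lambda s}{\lambda^2+s^2},
 \qquad
 C_y=k_y(S)S^{-1}=\frac{2\lambda}{\pi}(S^2+\lambda^2I)^{-1}.
\]
For every $s>0$ we have
\begin{equation}\label{eq:kernel}
 \int_\R k_y(s)\,dy=1,\qquad
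 k_y(s)\le\min\{e^ys,\ e^{-y}/s\},\qquad
 k_{y'}(s)\le e^{|y-y'|}k_y(s).
\end{equation}
In particular, $\int_\R C_y\,dy=S^{-1}$.

\begin{proposition}\label{prop:markov}
Write $\lambda=2\sinh(\kappa/2)$ and $\psi_i=\cosh(\kappa(N+\frac12-i))$.
For $1\le i\le i'\le N$,
\begin{equation}\label{eq:green}
 (C_y)_{ii'}=\frac2\pi\,\frac{\sinh(\kappa i)\,\psi_{i'}}{\cosh(\kappa/2)\,\psi_0}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $Y\sim\gauss(0,C_y)$, $i<i'$ and $r=\psi_{i'}/\psi_i$, then $Y_{i'}-rY_i$ is independent of $(Y_1,\dots,Y_i)$ and has variance $(C_y)_{i'i'}-r^2(C_y)_{ii}$.
\item[(b)] All entries of $C_y$ lie in $[0,1]$. The entry $(C_y)_{ii}$ increases with $i$, and as a function of $y\in\R$ it has total variation at most $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $S^2+\lambda^2I$ maps $f$ to $(2\cosh\kappa)f_i-f_{i-1}-f_{i+1}$, with the conventions $f_0=0$ and $f_{N+1}=f_N$.
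The sequences $\sinh(\kappa i)$ and $\psi_i$ solve the homogeneous recurrence, and satisfy the left and the right convention, respectively.
Their Wronskian is $\psi_0\sinh\kappa$.
Hence the inverse has entries $\sinh(\kappa i)\psi_{i'}/(\psi_0\sinh\kappa)$ for $i\le i'$, which gives \eqref{eq:green}.

By \eqref{eq:green}, $Y_{i'}-rY_i$ is uncorrelated with $Y_1,\dots,Y_i$, which proves (a).
Monotonicity in $i$ follows from
$2\sinh(\kappa i)\psi_i=\sinh(\kappa(N+\frac12))+\sinh(\kappa(2i-N-\frac12))$.
Finally,
\[
 (C_y)_{ii}=\frac2\pi\cdot\sech\frac\kappa2\cdot\tanh(\kappa i)\cdot
 \frac1{1+\tanh(\kappa i)\tanh(\kappa(N+\frac12-i))}.
\]
The last three factors are monotone in $y$ and take values in $[0,1]$.
So the diagonal entries are at most $1$ and have total variation at most $6/\pi<2$.
The other entries are positive by \eqref{eq:green}, and at most $1$ because $C_y$ is positive definite.
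\end{proof}

\subsection{A smooth Markov mechanism}

Fix $\eps\in(0,1/10]$, which will be a small multiple of $\eta$.
Until the last paragraph of this section we assume $\ell/2\le d\le\ell\ln\ell$, and that $T$ is large in terms of $\eps$.
Constants in $O(\cdot)$ are absolute unless they carry a subscript.
Terms $o(1)$ vanish as $T\to\infty$ with $\eps$ fixed, uniformly in all other parameters.

Let $t_0=\lceil\eps T\rceil$ and $N=T+2t_0$.
Step $t$ of the stream corresponds to position $t_0+t$ of the time line.
Proposition~\ref{prop:diag} applies to all these positions.

\paragraph{Choosing the time scales.}
Let $m=d-2$ and $j_0=\lceil\sqrt\ell\,\rceil$, and define
\[
 y_j=\begin{cases}\ln\eps+\eps j^{1/3}&0\le j\le j_0,\\
 y_{j_0}+(j-j_0)h&j_0<j\le m,\end{cases}
 \qquad w_j=y_j-y_{j-1}\quad(1\le j\le m),
\]
where $h$ is chosen so that $y_m=\ln(N/\eps)$.
Since $y_{j_0}$ grows like $\eps\ell^{1/6}$, we have $\ell/2\le y_m-y_{j_0}\le\ell$.
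Therefore
\begin{equation}\label{eq:h}
 d/\ell-o(1)\le1/h\le2\ln\ell,\qquad\text{and in particular}\quad h\le3.
\end{equation}
We have $j^{1/3}-(j-1)^{1/3}\le j^{-2/3}$, which is less than $h$ when $j>j_0$.
It follows that
\begin{equation}\label{eq:nodes}
 w_j\le\eps j^{-2/3}\quad(j\le j_0),\qquad y_j\ge\ln\eps+\eps j^{1/3}\quad(j\le m).
\end{equation}
We replace the integral $\int C_y\,dy$ by a sum. Put
\[
 G(s)=\sum_{j=1}^mw_jk_{y_j}(s),\qquad
 \Sigma=\sum_{j=1}^mw_jC_{y_j}=G(S)S^{-1},\qquad
 B=A_N^\top\Sigma^{-1}A_N=G(\tS)^{-1}\tS^{-1},
\]
where the last equality is \eqref{eq:swap}.

\begin{lemma}\label{lem:quad}
Let $q=e^{-\pi^2/h}$.
There is an absolute constant $c_0>0$ such that, for all $s\in[1/N,2]$ and $1\le i\le N$:
\begin{enumerate}
\item[(a)] $G(s)\ge c_0$;
\item[(b)] $|\Sigma_{ii}-(S^{-1})_{ii}|\le4\eps+2h$;
\item[(c)] $B_{ii}\le(1+21q^2)(\tS^{-1})_{ii}+O(\eps+h)$.
\end{enumerate}
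\end{lemma}

\begin{proof}
(a) By \eqref{eq:kernel} and $w_j\le3$, we have $G(s)\ge e^{-3}\int_{y_0}^{y_m}k_y(s)\,dy$.
The range of integration contains $[-\ln s,1-\ln s]$, so $c_0=e^{-3}\pi^{-1}\int_0^1\sech y\,dy$ works.

(b) By the bound on total variation, the Riemann sum $\Sigma_{ii}$ differs from $\int_{y_0}^{y_m}(C_y)_{ii}\,dy$ by at most $2\max_jw_j\le2\eps+2h$.
By \eqref{eq:kernel}, $(C_y)_{ii}\le\min\{e^y,Ne^{-y}\}$.
Thus each of the two omitted tails of the integral is at most $\eps$.

(c) Write $y_*=y_{j_0}$.
The Fourier transform of $\frac1\pi\sech y$ is $\sech(\pi\xi/2)$, so Poisson summation gives
\begin{equation}\label{eq:poisson}
 h\sum_{n\in\Z}k_{y_*+nh}(s)=1+\delta(s),\qquad
 |\delta(s)|\le2\sum_{n\ge1}\sech\frac{\pi^2n}{h}\le\frac{4q}{1-q}\le4.2q\le0.16,
\end{equation}
where we used $h\le3$.
All remaining errors will be bounded in terms of
\[
 E(s)=\eps s+\frac{\eps}{Ns}+hk_{y_*}(s)+\sum_{j\le j_0}w_j^2k_{y_j}(s).
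\]
By Proposition~\ref{prop:markov}(b) and \eqref{eq:nodes}, every diagonal entry of $E(S)S^{-1}$ is at most $2\eps+h+\sum_{j\le j_0}w_j^2=O(\eps+h)$.

By \eqref{eq:kernel}, for $0<w\le3$ the quantities $wk_y(s)$ and $\int_{y-w}^yk_{y'}(s)\,dy'$ are within a factor $e^{w}=1+O(w)$ of each other.
Apply this to the first $j_0$ terms of $G$.
Also by \eqref{eq:kernel}, $\int_{-\infty}^{y_0}k_y(s)\,dy\le\eps s$ and $h\sum_{n\ge1}k_{y_m+nh}(s)\le\eps/(Ns)$.
Hence
\begin{equation}\label{eq:split}
 G(s)=\int_{-\infty}^{y_*}k_y(s)\,dy+h\sum_{n\ge1}k_{y_*+nh}(s)+O(E(s)).
\end{equation}
There are two cases.
\begin{itemize}
\item If $y_*+\ln s\ge0$, then $k_{y_*+v}(s)\le2e^{-v}k_{y_*}(s)$ for $v\ge0$, so $\int_{y_*}^\infty k_y(s)\,dy\le2k_{y_*}(s)$.
Replacing the sum in \eqref{eq:split} by this integral costs $O(hk_{y_*}(s))$, and gives $G(s)=1+O(E(s))$.
\item If $y_*+\ln s<0$, then by symmetry the integral in \eqref{eq:split} is at most $2k_{y_*}(s)$.
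Replacing it by $h\sum_{n\le0}k_{y_*+nh}(s)$ costs $O(hk_{y_*}(s))$, and gives $G(s)=1+\delta(s)+O(E(s))$.
\end{itemize}
The function $g\mapsto g+1/g-2=(g-1)^2/g$ is Lipschitz on $[c_0,\infty)$.
It vanishes at $1$, and by \eqref{eq:poisson} its value at $1+\delta(s)$ is at most $(4.2q)^2/0.84=21q^2$.
In both cases, therefore,
\[
 1/G(s)\le1+21q^2+(1-G(s))+O(E(s)).
\]
Divide by $s$, substitute $\tS$, and take the $i$-th diagonal entry.
By (b) at the reversed index, the term $1-G$ contributes $O(\eps+h)$. So does the term $E$.
\end{proof}

\paragraph{Refreshing slow processes rarely.}
Let $Y^j\sim\gauss(0,w_jC_{y_j})$, $1\le j\le m$, be independent.
Register $j$ starts with the value $Y^j_{t_0}$.
To \emph{refresh} it at step $t$ means to replace its content by $Y^j_{t_0+t}$.
Let $j_1$ be the least positive integer such that
\begin{equation}\label{eq:j1}
 \eps^{-1/2}\sum_{j>j_1}j^2\exp(-\eps j^{1/3}/2)\le\eps.
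\end{equation}
The series converges, and $j_1$ depends only on $\eps$.
Registers $j\le j_1$ are refreshed at every step, and we give them period $p_j=1$.
At most one further register is refreshed at step $t$.
Writing $t=2^a(2b+1)$, it is the one with index
\[
 j(t)=2^a+(b\bmod2^a),
\]
provided that $j_1<j(t)\le m$.
A register $j>j_1$ with $2^a\le j<2^{a+1}$ is thus refreshed with period $p_j=2^{2a+1}\le2j^2$.
Let $\tau_j(t)\le t$ be the latest step at which register $j$ was refreshed, or $0$ if there is none.
Then $t-\tau_j(t)\le p_j-1$.

\paragraph{Resulting variance.}
For $t_0<i\le t_0+T$ let $u_i=(1+\phi_i/\beta(N))^{1/2}$.
In this range $\phi_i=O_\eps(1)$, and consecutive values of $\phi$ differ by $O_\eps(1/N)$. Hence
\begin{equation}\label{eq:u}
 u_i=1+o(1),\qquad |u_{i+1}-u_i|=O_\eps\bigl(1/(N\ell)\bigr).
\end{equation}
Let $W_t=\sum_jY^j_{t_0+\tau_j(t)}$ be the sum of the registers and let $v_t=\var[W_t]$.
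With independent standard Gaussians $z_t$, our noise is
\begin{equation}\label{eq:noise}
 Z_t=\frac{W_t}{u_{t_0+t}}+\sigma_tz_t,\qquad
 \sigma_t^2=V-\frac{v_t}{u_{t_0+t}^2},\qquad V=\beta(N)+6\eps+2h.
\end{equation}
Equalizing variances with fresh noise is a device noted by \citet{ap23}.
Here that noise also pays for the stale registers.

\begin{lemma}\label{lem:variance}
For all $1\le t\le T$ we have $\sigma_t^2\ge\eps$ and $Z_t\sim\gauss(0,V)$.
\end{lemma}

\begin{proof}
Let $i=t_0+t$.
The diagonal of each $C_y$ is increasing, so $v_t\le\Sigma_{ii}$.
By Lemma~\ref{lem:quad}(b) and Proposition~\ref{prop:diag}, $\Sigma_{ii}\le u_i^2\beta(N)+4\eps+2h+o(1)$.
Thus $\sigma_t^2\ge2\eps-o(1)$.
The second claim holds by the choice of $\sigma_t$.
\end{proof}

\paragraph{Resulting sensitivity.}
Write $Y^j=(w_jC_{y_j})^{1/2}\zeta^j$ with standard Gaussian vectors $\zeta^j$.
Then \eqref{eq:noise} defines a matrix $L$ with $Z=L\,(\zeta^1,\dots,\zeta^m,z)$.
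All its rows have squared norm $V$.

\begin{lemma}\label{lem:sens}
There is a matrix $R$ with $LR=A$ whose columns have squared norm at most
\[
 \Delta^2:=(1+21q^2)\beta(N)+c_1(\eps+h),
\]
where $c_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix a column $n$ and let $i=t_0+n$.
We need a short shift of $(\zeta^1,\dots,\zeta^m,z)$ that adds $1$ to $Z_t$ for $t\ge n$ and leaves the other $Z_t$ unchanged.
Define $f\in\R^N$ by $f_{i'}=0$ for $i'<i$ and $f_{i'}=u_{\min\{i',t_0+T\}}$ for $i'\ge i$.
Put
\[
 f^j=w_jC_{y_j}\Sigma^{-1}f,\qquad
 \xi_t=\sum_{j=1}^m\bigl(f^j_{t_0+t}-f^j_{t_0+\tau_j(t)}\bigr).
\]
Shift each $Y^j$ by $f^j$ and each $z_t$ by $\xi_t/(u_{t_0+t}\sigma_t)$.
Since $\sum_jf^j=f$, this shifts $Z_t$ by $f_{t_0+t}/u_{t_0+t}$, as required.
With $g=Df$, the squared length of the shift is
\begin{equation}\label{eq:cost}
 \sum_j(f^j)^\top(w_jC_{y_j})^{-1}f^j+\sum_t\frac{\xi_t^2}{u_{t_0+t}^2\sigma_t^2}
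 \le f^\top\Sigma^{-1}f+\frac{2\norm\xi^2}{\eps}
 =g^\top Bg+\frac{2\norm\xi^2}{\eps}.
\end{equation}

We start with the first term.
By \eqref{eq:u}, $g=u_ie_i+b$ with $\norm b_\infty=o(1/N)$.
Hence $\norm b=o(N^{-1/2})$ and $\norm g_1\le2$.
Lemma~\ref{lem:quad}(a) gives $\norm B\le N/c_0$ and
$\norm{Be_i}\le\norm{\tS^{-1}e_i}/c_0=\norm{A_Ne_i}/c_0\le\sqrt N/c_0$.
So $g^\top Bg=u_i^2B_{ii}+o(1)$.
By Lemma~\ref{lem:quad}(c) and Proposition~\ref{prop:diag},
\[
 g^\top Bg\le(1+21q^2)\Bigl(1+\frac{\phi_i}{\beta(N)}\Bigr)\bigl(\beta(N)-\phi_i\bigr)+O(\eps+h)
 \le(1+21q^2)\beta(N)+O(\eps+h).
\]

For the second term, note that $f^j=w_jk_{y_j}(S)G(S)^{-1}A_Ng$.
Use $D^\top D=S^2$, then \eqref{eq:swap}, and then $k_y(s)\le e^{-y}/s$, to get
\[
 \norm{Df^j}^2=w_j^2\,g^\top k_{y_j}(\tS)^2G(\tS)^{-2}g
 \le\frac{w_j^2e^{-y_j}}{c_0^2}\,g^\top k_{y_j}(\tS)\tS^{-1}g
 \le\frac{w_j^2e^{-y_j}}{c_0^2}\norm g_1^2=O(e^{-y_j}).
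\]
The last inequality holds because $k_{y_j}(\tS)\tS^{-1}$ is $C_{y_j}$ with its indices reversed, so its entries lie in $[0,1]$.
The $j$-th term of $\xi_t$ is at most $\sum_{a=0}^{p_j-2}|(Df^j)_{t_0+t-a}|$ in absolute value, where entries with nonpositive index count as zero.
The triangle inequality, \eqref{eq:nodes} and \eqref{eq:j1} now give
\[
 \norm\xi\le\sum_{j=1}^m(p_j-1)\norm{Df^j}=O\Bigl(\sum_{j_1<j\le m}j^2e^{-y_j/2}\Bigr)=O(\eps).
\]
The second term of \eqref{eq:cost} is therefore $O(\eps)$.
\end{proof}

The mechanism outputs $Ax+\frac{\Delta}{\sqrt{2\rho}}Z$, as listed in Algorithm~\ref{alg:main}.

\begin{algorithm}[htb]
\caption{Smooth Markov Mechanism}\label{alg:main}
\begin{algorithmic}[1]
\STATE draw $X_j\sim\gauss\bigl(0,w_j(C_{y_j})_{t_0t_0}\bigr)$ for $j=1,\dots,m$
\STATE $W\gets\sum_jX_j$;\quad $v\gets\sum_jw_j(C_{y_j})_{t_0t_0}$;\quad $\mathit{count}\gets0$
\FOR{$t=1$ \textbf{to} $T$}
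 \STATE $\mathit{count}\gets\mathit{count}+x_t$;\quad $i'\gets t_0+t$
 \FORALL{$j\in\{1,\dots,j_1\}\cup\{j(t)\}$ with $j\le m$}
  \STATE $i\gets t_0+\max\{0,t-p_j\}$ \COMMENT{position of the previous refresh}
  \STATE $r\gets(C_{y_j})_{ii'}/(C_{y_j})_{ii}$
  \STATE $X'\gets rX_j+\gauss\bigl(0,\ w_j(C_{y_j})_{i'i'}-r^2w_j(C_{y_j})_{ii}\bigr)$
  \STATE $W\gets W+X'-X_j$;\quad $X_j\gets X'$;\quad $v\gets v+w_j(C_{y_j})_{i'i'}-w_j(C_{y_j})_{ii}$
 \ENDFOR
 \STATE \textbf{output} $\mathit{count}+\frac{\Delta}{\sqrt{2\rho}}\bigl(W/u_{i'}+\gauss(0,\,V-v/u_{i'}^2)\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Constant time per output.}
By Proposition~\ref{prop:markov}(a), the successive values of $X_j$ have the joint distribution of the corresponding coordinates of $Y^j$.
The number $2^a$ in the definition of $j(t)$ is the lowest set bit of $t$, which takes a constant number of word operations to find.
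The quantities $y_j$, $w_j$, $u_i$ and the entries \eqref{eq:green} have closed forms, so they need not be stored.
A step makes at most $j_1+1$ refreshes and thus takes $O_\eps(1)$ time.
Initialization takes $O(d)$ time.

\paragraph{Space.}
The values $X_1,\dots,X_m$, $W$ and $\mathit{count}$ occupy $m+2=d$ registers and are updated linearly.
The remaining $O(1)$ stored words depend neither on the data nor on the noise.
So Algorithm~\ref{alg:main} is a linear counting mechanism with $d$ registers.

\paragraph{Finishing the proof of Theorem~\ref{thm:upper}.}
By \eqref{eq:fact} and Lemma~\ref{lem:sens} the mechanism is $\rho$-zCDP.
By Lemma~\ref{lem:variance} its error at every step is $\gauss(0,V\Delta^2/(2\rho))$.
Let $\mu=e^{-2\pi^2d/\ell}$.
From \eqref{eq:h} we get $21q^2\le22\mu$, and we have $\beta(N)=\beta(T)+O(\eps)$.
Hence, for an absolute constant $c_2$,
\[
 V\Delta^2\le(1+22\mu)\bigl(\beta(T)+c_2(\eps+h)\bigr)^2.
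\]
If $h\le\eps$, this is at most $(1+25\mu)(\beta(T)+2c_2\eps)^2$.
If $h>\eps$, then by \eqref{eq:h} the number $\mu$ is bounded below by a positive constant that depends only on $\eps$.
Since $h\le3$, the right-hand side is then $(1+22\mu)(1+o(1))\beta(T)^2\le(1+25\mu)\beta(T)^2$.

Finally, if $d>\ell\ln\ell$ we use only $\lfloor\ell\ln\ell\rfloor$ registers.
For that number $\mu=o(1/\ell)$, so the bound just proved is at most $(\beta(T)+3c_2\eps)^2$.
Choosing $\eps=\min\{1/10,\ \eta/(3c_2)\}$ completes the proof.\qed

\section{A matching lower bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}, with notation independent of Section~\ref{sec:upper}.
Let the mechanism output $Ax+Z$ with $Z\sim\gauss(0,\Sigma)$, and define $\Gamma\ge0$ by $\Gamma^2=2\rho\tr(\Sigma)/T$.
The claim is that
\begin{equation}\label{eq:goal}
 \Gamma^2\ge\bigl(1+\tfrac1{50}e^{-2\pi^2d/\ell}\bigr)(\ell/\pi)^2 .
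\end{equation}

\paragraph{Space bounds the rank.}
For $k>t$, the variable $Z_k$ is a linear function of the centered state after step $t$ and of Gaussians drawn later.
The latter are independent of $Z_1,\dots,Z_t$.
Therefore
\begin{equation}\label{eq:rank}
 \text{the block }(\Sigma_{ik})_{i\le t<k}\text{ has rank at most }d\text{ for every }t.
\end{equation}

\paragraph{Small error determines the covariance.}
Every column of $A$ lies in the range of $\Sigma$, since otherwise two neighboring streams would give mutually singular outputs.
So $\Sigma$ is invertible, and Lemma~\ref{lem:gauss} gives $(A^\top\Sigma^{-1}A)_{nn}\le2\rho$ for all $n$.
With $L=(2\rho\Sigma/\Gamma)^{1/2}$ and $R=L^{-1}A$ we obtain
\[
 \norm L_F^2=T\Gamma,\qquad\norm R_F^2\le T\Gamma.
\]
Let $Q$ be the $T\times T$ matrix with $Q_{kn}=1/(\pi(k-n+\frac12))$.
It is a Toeplitz matrix whose entries are Fourier coefficients of the function $-\mathrm i e^{\mathrm i\theta/2}$ on $(0,2\pi)$.
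This function has modulus $1$, so $\norm Q\le1$.
Put $H=AQ^\top$. For $i\le k$,
\begin{equation}\label{eq:H}
 H_{ik}=\frac1\pi\sum_{n=1}^i\frac1{k-n+\frac12}=\frac1\pi\int_0^1\frac{r^{k-i}-r^k}{\sqrt r\,(1-r)}\,dr.
\end{equation}

\begin{lemma}\label{lem:stable}
We have $H-LL^\top=LE$ for a matrix $E$ with $\norm E_F^2\le2T\bigl(\Gamma-(\ell+\frac12)/\pi\bigr)$.
\end{lemma}

\begin{proof}
Take $E=RQ^\top-L^\top$.
Then $\norm E_F^2=\norm{RQ^\top}_F^2+\norm L_F^2-2\tr H\le2T\Gamma-2\tr H$.
By \eqref{eq:H}, $\pi H_{ii}\ge2+\int_{3/2}^{i+1/2}dy/y\ge\ln i+\frac32$.
Since $\ln T!\ge T\ell-T$, this gives $\pi\tr H\ge T(\ell+\frac12)$.
\end{proof}

In particular $\Gamma^2\ge(1+1/\ell)(\ell/\pi)^2$, which proves \eqref{eq:goal} when $d>\ell\ln\ell$.
From now on, $d\le\ell\ln\ell$ and $T$ is large.

\paragraph{Choosing test vectors.}
We need many polynomials that are jointly small on the unit circle, while every combination of them is large on $[0,1]$.
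Let $J=\lceil d/2+\ell/20\rceil$, $m=2J+1$, $n_0=\lfloor T/4\rfloor$ and $K=\frac17e^{\pi^2d/\ell}$.

\begin{lemma}\label{lem:poly}
There is a polynomial $p(z)=\sum_{0\le n<n_0}p_nz^n$ with coefficients $p_n\in\R^m$ such that $\norm{p(z)}^2\le K$ for $|z|=1$, and every unit vector $c\in\R^m$ satisfies
\[
 \frac1\pi\int_0^1\bigl(c^\top p(r)\bigr)^2\frac{\sqrt r}{1-r}\,dr\ge\frac15 .
\]
\end{lemma}

\begin{proof}
Let $a=\ell^2/T$ and $\Lambda=\ln(1/a)-1=\ell-2\ln\ell-1$.
Let $\Phi(y)$ be the vector of the $m$ functions
\[
 \sqrt{1/\Lambda},\qquad\sqrt{2/\Lambda}\cos(2\pi jy/\Lambda),\qquad\sqrt{2/\Lambda}\sin(2\pi jy/\Lambda)\qquad(1\le j\le J),
\]
which are orthonormal on $[1,1+\Lambda]$.
For complex $y$ with $|\operatorname{Im}y|\le\pi/2$, the identity $|\cos w|^2+|\sin w|^2=\cosh(2\operatorname{Im}w)$ gives
\[
 \norm{\Phi(y)}^2\le\frac1\Lambda\sum_{|j|\le J}e^{2\pi^2j/\Lambda}
 \le\frac{e^{2\pi^2J/\Lambda}}{\Lambda(1-e^{-2\pi^2/\Lambda})}
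 =(1+o(1))\frac{e^{\pi^2/10}}{2\pi^2}\,e^{\pi^2d/\ell}\le0.98K.
\]
Here we used $J/\Lambda=J/\ell+o(1)$, which holds because $d\le\ell\ln\ell$, and $e^{\pi^2/10}/(2\pi^2)<0.136$.

The function $y(z)=-\ln(1-(1-a)z)$ is analytic for $|z|<1/(1-a)$, and there $|\operatorname{Im}y(z)|<\pi/2$.
Let $p_n$ be the Taylor coefficients of $\Phi(y(z))$, which are real.
Cauchy's estimate gives $\norm{p_n}\le\sqrt K(1-a)^n$.
Since $K\le\ell^{\pi^2}$, truncation after $n_0$ terms yields
\[
 \norm{p(z)-\Phi(y(z))}\le\sqrt K\,e^{-an_0}/a\le1/T\qquad(|z|\le1).
\]
This proves the first claim.

For the second, note that $y(r)$ increases from $0$ to $1+\Lambda$ on $[0,1]$, with $y'(r)\le1/(1-r)$.
Where $y(r)\ge1$ we have $r\ge1-1/e$, and so $\sqrt r\ge3/4$.
Restrict the integral to this range and substitute $y=y(r)$.
By orthonormality and the triangle inequality in $L^2[1,1+\Lambda]$, the left-hand side of the claim is at least $\frac3{4\pi}(1-\sqrt\Lambda/T)^2\ge\frac15$.
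\end{proof}

\paragraph{Finishing the proof of Theorem~\ref{thm:lower}.}
There are at least $T/2$ integers $t$ with $n_0\le t\le T-n_0$.
For each of them define $T\times m$ matrices $P_t$ and $F_t$, supported on the past and on the future of $t$.
For $0\le n<n_0$, row $t-n$ of $P_t$ and row $t+1+n$ of $F_t$ both equal $p_n^\top$.
All other rows are zero.

The map $w\mapsto(P_t^\top w)_t$ is a restriction of convolution with $(p_n)$.
By Parseval's identity, $\sum_t\norm{P_t^\top w}^2\le K\norm w^2$ for all $w\in\R^T$, and the same holds for $F_t$.
Applying this to the columns of $L$ and to the rows of $E$ gives
\begin{equation}\label{eq:bessel}
 \sum_t\norm{L^\top P_t}_F^2\le K\norm L_F^2,\qquad\sum_t\norm{EF_t}_F^2\le K\norm E_F^2.
\end{equation}

Fix $t$, and consider the subspace of all $c\in\R^m$ with $P_t^\top LL^\top F_tc=0$ and $c^\top p(1)=0$.
By \eqref{eq:rank}, its dimension is at least $m-d-1\ge\ell/10$.
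Let $c$ be a unit vector in it.
The entries of $P_tc$ sum to $c^\top p(1)=0$.
The term $r^k$ in \eqref{eq:H} does not depend on $i$, so it drops out of $(P_tc)^\top H(F_tc)$.
Lemmas~\ref{lem:stable} and~\ref{lem:poly} then give
\[
 (L^\top P_tc)^\top(EF_tc)=(P_tc)^\top H(F_tc)=\frac1\pi\int_0^1\bigl(c^\top p(r)\bigr)^2\frac{\sqrt r}{1-r}\,dr\ge\frac15.
\]
Summing over an orthonormal basis of the subspace and using Cauchy--Schwarz, we get $\norm{L^\top P_t}_F\norm{EF_t}_F\ge\ell/50$.
Now sum over $t$, and use Cauchy--Schwarz, \eqref{eq:bessel} and Lemma~\ref{lem:stable}:
\[
 \frac{T\ell}{100}\le K\norm L_F\norm E_F\le KT\sqrt{2\Gamma(\Gamma-\ell/\pi)}.
\]
It follows that
\[
 \Gamma^2-(\ell/\pi)^2\ge\Gamma(\Gamma-\ell/\pi)\ge\frac{49\pi^2}{20000}\,e^{-2\pi^2d/\ell}\,(\ell/\pi)^2.
\]
Since $49\pi^2/20000>1/50$, this proves \eqref{eq:goal}.\qed

\section{Comparison of mechanisms}

We first compare our mechanism with the best possible ones, and then with the earlier constructions.

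\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) For any fixed $\eta>0$ and $d>\ell\ln\ell$, Section~\ref{sec:upper} gives a factorization showing $\gamma_2(A)\le\sqrt V\Delta\le\beta(T)+\eta$ for large $T$.
Lemma~\ref{lem:known} supplies the other direction.

(b) Let $\eta=c/100$.
Since $\beta(T)\ge\ell/\pi$, for large $T$ we have $(\beta(T)+\eta)^2\le(1+\alpha/3)\beta(T)^2$.
Apply Theorem~\ref{thm:upper} with $d=\lceil\max\{\ell/2,\ \ell\ln(75/\alpha)/(2\pi^2)\}\rceil$, and use $(1+\alpha/3)^2\le1+\alpha$.
Conversely, if $d$ registers suffice, then Theorem~\ref{thm:lower} gives
$1+\frac1{50}e^{-2\pi^2d/\ell}\le(1+\alpha)(1+O(1/\ell))=1+O_c(\alpha)$.
Solving for $d$ gives the lower bound.
\end{proof}

\paragraph{Variance comparison.}
\citet{ap23} compare mechanisms by the ratio $2\rho\var[\M(t)]/\log_2^2T$.
Asymptotically it is $1$ for the binary mechanism, $0.25$ for the smooth binary mechanism, and $(\ln2/\pi)^2=0.04868\ldots$ for the best factorization.
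With $d=\lceil\frac12\ln T\rceil$, Theorem~\ref{thm:upper} loses a factor $1+25e^{-\pi^2}<1.0013$ against the last value, which gives a ratio below $0.0488$.
This $d$ is smaller than the number of noise values, about $\frac12\log_2T$, kept by the smooth binary mechanism.
With $O(\log T\log\log T)$ registers, our mechanism has lower variance for large $T$ than every earlier mechanism in Table~\ref{tab:summary}, including those that use linear space.

\paragraph{Computational efficiency comparison.}
For error $\gamma_2(A)+O(1)$, the previous bound was $O(\log^2T)$ for both space and time per step.
These become $\Theta(\log T\log\log T)$ and $O(1)$.
Our theorems also indicate that the relative loss is governed by $d/\ln T$.
The numerical results of \citet{dmpst} are consistent with this at moderate sizes.
They report the same ratio $1.001$ to the optimal Toeplitz error for four buffers at $T=10^4$ and for seven buffers at $T=10^7$.

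\section{Conclusion and discussion}

A rescaled sum of Markov processes, refreshed at different rates, comes within any fixed additive constant of the optimal factorization error in constant time per output.
Its analysis determines that optimum up to $o(1)$.
The space it needs is the least possible for a linear mechanism, including the leading constant.

Some questions remain.
The constants $1/50$ and $25$ in our two theorems do not meet, and we have not determined the trade-off for $d=o(\log T)$.
We do not know whether error $\beta(T)+o(1)$ is possible with time per step bounded by an absolute constant.
For applications, the natural next step is to tune the time scales, weights and refresh periods numerically for realistic $T$.

\begin{thebibliography}{99}\small

\bibitem[Andersson and Pagh(2023)]{ap23}
J.~D. Andersson and R.~Pagh. A smooth binary mechanism for efficient private continual observation. \emph{NeurIPS}, 2023. arXiv:2306.09666.

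\bibitem[Andersson and Pagh(2025)]{ap25}
J.~D. Andersson and R.~Pagh. Streaming private continual counting via binning. \emph{SaTML}, 2025. arXiv:2412.07093.

\bibitem[Bairaktari et~al.(2026)]{bdl}
K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem[Bun and Steinke(2016)]{bs}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem[Chan et~al.(2011)]{css}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem[Denisov et~al.(2022)]{denisov}
S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. \emph{NeurIPS}, 2022.

\bibitem[Dvijotham et~al.(2024)]{dmpst}
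K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke, and A.~Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. \emph{FOCS}, 2024. arXiv:2404.16706.

\bibitem[Dwork et~al.(2010)]{dnpr}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem[Fichtenberger et~al.(2023)]{fhu}
H.~Fichtenberger, M.~Henzinger, and J.~Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. \emph{ICML}, 2023.

\bibitem[Gardner(1978)]{gardner}
M.~Gardner. White and brown music, fractal curves and one-over-$f$ fluctuations. \emph{Scientific American}, 238(4), 1978.

\bibitem[Gopal and Trefethen(2019)]{gt}
A.~Gopal and L.~N. Trefethen. Representation of conformal maps by rational functions. \emph{Numer. Math.}, 142, 2019.

\bibitem[Harrison and Leeman(2026)]{hl}
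C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

\bibitem[Henzinger et~al.(2025)]{hku}
M.~Henzinger, N.~P. Kalinin, and J.~Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334, 2025.

\bibitem[Henzinger and Upadhyay(2025)]{hu}
M.~Henzinger and J.~Upadhyay. Improved differentially private continual observation using group algebra. \emph{SODA}, 2025.

\bibitem[Henzinger et~al.(2023)]{huu}
M.~Henzinger, J.~Upadhyay, and S.~Upadhyay. Almost tight error bounds on differentially private continual counting. \emph{SODA}, 2023.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.

\bibitem[Li et~al.(2015)]{li}
C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. \emph{VLDB J.}, 24, 2015.

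\bibitem[Matou\v{s}ek et~al.(2020)]{mnt}
J.~Matou\v{s}ek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.

\bibitem[Newman(1964)]{newman}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.

\bibitem[Pagh and Sejer(2026)]{ps26}
R.~Pagh and S.~Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

\bibitem[van~der Ziel(1950)]{ziel}
A.~van~der Ziel. On the noise spectra of semi-conductor noise and of flicker effect. \emph{Physica}, 16, 1950.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:diag}}\label{app:diag}

Let $P=2N+1$ and $\omega_n=(2n-1)\pi/(2P)$.
The matrix $S^2$ maps $f$ to $2f_i-f_{i-1}-f_{i+1}$, with $f_0=0$ and $f_{N+1}=f_N$.
For $1\le k\le N$, the vector $(\sin(2i\omega_k))_i$ satisfies both boundary conditions and has squared norm $P/4$.
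It is an eigenvector of $S$ with eigenvalue $2\sin\omega_k$, and these $N$ eigenvalues are distinct.

Apply the identity $\sum_{n=1}^M\sin((2n-1)\omega)=\sin^2(M\omega)/\sin\omega$ twice, using $(2n-1)\omega_k=(2k-1)\omega_n$ in between:
\[
 (S^{-1})_{ii}=\frac2P\sum_{k=1}^N\frac{\sin^2(2i\omega_k)}{\sin\omega_k}
 =\frac2P\sum_{n=1}^{2i}\sum_{k=1}^N\sin\bigl((2k-1)\omega_n\bigr)
 =\frac2P\sum_{n=1}^{2i}\frac{\sin^2(N\omega_n)}{\sin\omega_n}.
\]
Since $2N\omega_n=(2n-1)\pi/2-\omega_n$, we have $2\sin^2(N\omega_n)=1+(-1)^n\sin\omega_n$.
The alternating terms cancel in pairs, which leaves
\[
 (S^{-1})_{ii}=\frac1P\sum_{n=1}^{2i}\frac1{\sin\omega_n}.
\]
Put $X=2\pi i/P$, which stays in a compact subset of $(0,\pi)$.
The expansion of the harmonic numbers gives
\[
 \frac1P\sum_{n=1}^{2i}\frac1{\omega_n}=\frac1\pi\sum_{n=1}^{2i}\frac1{n-\frac12}
 =\frac{\ln(8i)+\gamma_{\mathrm E}}\pi+o(1).
\]
The remainder is a midpoint Riemann sum, with mesh $\pi/P$, of a function that extends continuously to $[0,\pi)$:
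\[
 \frac1P\sum_{n=1}^{2i}\Bigl(\frac1{\sin\omega_n}-\frac1{\omega_n}\Bigr)
 =\frac1\pi\int_0^X\Bigl(\frac1{\sin\omega}-\frac1\omega\Bigr)d\omega+o(1)
 =\frac1\pi\ln\frac{2\tan(X/2)}{X}+o(1).
\]
Adding the two parts, we obtain
\[
 (S^{-1})_{ii}=\frac1\pi\Bigl(\ln\frac{8P}\pi+\gamma_{\mathrm E}+\ln\tan\frac{\pi i}P\Bigr)+o(1)
 =\beta(N)+\phi_i+o(1).
\]
The formula for $\tS$ follows from $(\tS^{-1})_{ii}=(S^{-1})_{N+1-i,\,N+1-i}$ and $\phi_{N+1-i}=-\phi_i$.\qed

\end{document}
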